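\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sd}{\mathbb{S}^d}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\SL}{\mathrm{SL}^{\pm}}

\title{When Do the Traces Determine the Uniform Deviation?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The theorem of Vapnik and Chervonenkis bounds the largest gap between empirical and true probabilities over a family of events by counting the traces of the family on the sample. We ask whether the traces, regarded as an abstract system of subsets of $\{1,\dots,n\}$, determine that gap up to $o(n^{-1/2})$.

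For every VC family without symmetries, we prove that the empirical process splits into two orthogonal parts. One is asymptotically a function of the traces, and the other is asymptotically independent of them. For half-spaces in $\R^d$, $d\ge2$, we allow symmetries and identify the second part under mild conditions on the density; its dimension is at most $d(d+2)$. For instance, the traces of half-planes determine the gap up to $O(n^{-1}\log n)$ for uniform samples from a square, but they do not determine it for a disc or a triangle.
\end{abstract}

\section{Introduction}

Since the work of Vapnik and Chervonenkis \cite{VC}, uniform laws of large numbers have been proved by looking at the traces that a family of events leaves on a sample. Usually only the number of traces is kept.

In a recent paper, Iosevich, Vagharshakyan and Wyman \cite[Section 3]{IVW} start from the assertion that the supremum of the deviations itself depends only on the traces. As an exact statement this fails, because the probability of a set is not a function of its trace. Still, the system of all traces is a rich object, and it might determine the supremum to leading order. We study when it does, and how much randomness remains when it does not. No result of \cite{IVW} is used.

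Let $x=(x_1,\dots,x_n)$ be an independent sample from a probability space $(X,\mathcal B,P)$, and let $S\subset\mathcal B$ have finite VC dimension. We assume that $S$ generates $\mathcal B$, which costs nothing. For measurability, we assume that $S$ is countable or is a family of intervals or half-spaces. Put
$$
d_n(A)=\frac1n\sum_{i=1}^n\one_A(x_i),\qquad D_n=\sup_{A\in S}|d_n(A)-P(A)|.
$$
For $f\in L^2(P)$ let $G_nf=n^{-1/2}\sum_i\bigl(f(x_i)-\int f\,dP\bigr)$. Let $G$ be the centered Gaussian process on $L^2(P)$ with the same covariance, and write $\|G\|=\sup_{A\in S}|G\one_A|$. The size of $D_n$ is given by the following result \cite{Dudley}.

\begin{theorem}[Dudley]\label{thm:dudley}
The family $S$ is totally bounded for the distance $P(A\triangle B)$, and $(G_n\one_A)_{A\in S}$ converges weakly in $\ell^\infty(S)$ to a tight version of $(G\one_A)_{A\in S}$. In particular, $\sqrt n\,D_n\Rightarrow\|G\|$.
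\end{theorem}

The \emph{trace system} of the sample is
$$
\T_n=\T_n(x)=\bigl\{\{i:x_i\in A\}:A\in S\bigr\}.
$$
Its largest possible cardinality is the growth function of $S$. It records neither the positions of the points nor which set produced which trace.

\begin{definition}
The deviation $D_n$ is \emph{trace-determined} if there are functions $\varphi_n$, which may depend on $S$ and $P$, such that $\sqrt n\,(D_n-\varphi_n(\T_n))\to0$ in probability.
\end{definition}

To measure what the traces leave undetermined, we draw a second sample $y$ from the conditional law of $x$ given $\T_n$, conditionally independently of $x$. We call $y$ a \emph{twin} of $x$. Let $F$ be a closed subspace of $L^2_0(P)$, the functions of mean zero. Let $\pi$ be the orthogonal projection onto $F$, let $G'$ be an independent copy of $G$, and set
$$
G^Ff=G(f-\pi f)+G'(\pi f).
$$
Thus $G^F$ is $G$ with its component along $F$ resampled. We call $F$ a \emph{hidden space} if
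\begin{equation}\label{eq:hidden}
\sqrt n\,\bigl(D_n(x),D_n(y)\bigr)\Rightarrow\bigl(\|G\|,\|G^F\|\bigr).
\end{equation}
In that case $D_n$ is trace-determined exactly when $\int_Af\,dP=0$ for all $f\in F$ and $A\in S$ (Lemma \ref{lem:criterion}).

Our first theorem concerns general families. For a system $t$ of subsets of $\{1,\dots,k\}$ let
$$
h_{k,t}(z)=\Pr\bigl(\T_k(z,x_2,\dots,x_k)\cong t\bigr)-\Pr(\T_k\cong t),
$$
where $\cong$ means equality after relabeling the indices. Let $H\subset L^2_0(P)$ be the closed span of all the $h_{k,t}$. Let $\overline S$ be the closure of $S$ in the measure algebra of $P$, that is, in $\mathcal B$ modulo null sets with the distance $P(A\triangle B)$. A \emph{symmetry} is a measure-preserving automorphism of this algebra that maps $\overline S$ onto itself. Symmetries act unitarily on $L^2(P)$.

\begin{theorem}\label{thm:general}
Let $S$ be a countable family of finite VC dimension, and let $F$ be the orthogonal complement of $H$ in $L^2_0(P)$.
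\begin{enumerate}
\item[(a)] If $h\in H$, then $G_nh-\E[G_nh\mid\T_n]\to0$ in $L^2$.
\item[(b)] If $f\in F$ is fixed by every symmetry, then the conditional law of $G_nf$ given $\T_n$ converges in probability to $N(0,\|f\|_2^2)$.
\item[(c)] If the identity is the only symmetry, then $F$ is a hidden space.
\end{enumerate}
\end{theorem}

For half-spaces and points in general position, the trace system carries the same information as the order type, up to reflection. In the plane, infinite samples are covered by a theorem of Goaoc, Hubard, de Joannis de Verclos, Sereni and Volec \cite[Theorem 4]{GHJSV}.

\begin{theorem}[Goaoc et al.]\label{thm:goaoc}
Consider two compactly supported probability measures on $\R^2$ that charge no line and whose supports have nonempty interiors. If they induce the same distribution on order types of every size, then one is a projective image of the other.
\end{theorem}

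We determine what a finite sample reveals at the scale $n^{-1/2}$, in every dimension $d\ge2$. Call a probability measure $P$ on $\R^d$ \emph{regular} if it has a bounded density $p(z)=o(|z|^{-d-1})$ that vanishes outside a connected open set $\Omega$ and is bounded away from zero on compact subsets of $\Omega$. Every log-concave density is regular. A \emph{projective vector field} is a field of the form
\begin{equation}\label{eq:field}
V(z)=b+Rz+(\lambda\cdot z)z,\qquad b,\lambda\in\R^d,\quad R\in\R^{d\times d}.
\end{equation}
We say that $V$ has the \emph{score} $f$ if $f\in L^2(P)$ and $\operatorname{div}(pV)=-fp$ in the sense of distributions.

\begin{theorem}\label{thm:main}
Let $S$ be the family of half-spaces in $\R^d$, $d\ge2$, and let $P$ be regular. Then the space $F$ of scores of projective vector fields is a hidden space, and $\dim F\le d(d+2)$. The deviation $D_n$ is trace-determined if and only if $F=\{0\}$.
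\end{theorem}

For uniform distributions the criterion becomes geometric, and the two alternatives are far apart.

\begin{theorem}\label{thm:convex}
Let $S$ be the family of half-spaces in $\R^d$, $d\ge2$, and let $P$ be uniform on a convex body $Q$. If every one-parameter group of projective transformations preserving $Q$ consists of affine maps, then for suitable $\varphi_n$ and $C$,
$$
\Pr\left(|D_n-\varphi_n(\T_n)|>\frac{C\log n}{n}\right)\to0.
$$
Otherwise $D_n$ is not trace-determined, and $F$ is a nonzero space of affine functions.
\end{theorem}

\begin{remark}
Cubes satisfy the first alternative. For balls and simplices, $F$ consists of all centered affine functions, so the quantity resampled in \eqref{eq:hidden} is the sample mean. See Section \ref{sec:examples}.
\end{remark}

\section{Preliminaries}

\subsection{Empirical processes and twins}

We write $G_n^x$ and $d_n^x$ when the sample must be specified. A twin $y$ is itself an independent sample from $P$, and $\T_n(y)=\T_n(x)$. The pairs $(x_i,y_i)$ are exchangeable. Every square-integrable statistic $Z$ satisfies
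\begin{equation}\label{eq:twin}
\E\bigl(Z(x)-Z(y)\bigr)^2=2\,\E\bigl(Z-\E[Z\mid\T_n]\bigr)^2.
\end{equation}

Theorem \ref{thm:dudley} remains true if finitely many functions from $L^2(P)$ are added to the index set. A pair of processes is asymptotically tight if each of them is. Hence, however two samples are coupled, joint limits in $\ell^\infty(S)$ can be identified from finite-dimensional distributions \cite[Sections 1.4 and 1.5]{VW}.

We also use the relative form of the VC inequality; see \cite[Theorem 5.1]{BBL}.

\begin{theorem}[Relative deviations]\label{thm:relative}
Let $\mathcal C$ be a suitably measurable family of finite VC dimension. There is $C_0\ge1$ such that for $n\ge2$ and $\delta=C_0\log n/n$, with probability at least $1-n^{-2}$,
\begin{equation}\label{eq:relative}
|d_n(A)-P(A)|\le\sqrt{\delta P(A)}+\delta\qquad\text{for all }A\in\mathcal C.
\end{equation}
\end{theorem}

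\begin{lemma}\label{lem:criterion}
Let $F$ be a hidden space. Then $D_n$ is trace-determined if and only if $\int_Af\,dP=0$ for all $f\in F$ and $A\in S$.
\end{lemma}

\begin{proof}
If $D_n$ is trace-determined, then $\sqrt n\,(D_n(x)-D_n(y))\to0$ in probability. The converse holds because a conditional median $\varphi_n(\T_n)$ of $D_n$ satisfies
\begin{equation}\label{eq:median}
\Pr\bigl(|D_n-\varphi_n(\T_n)|>s\bigr)\le2\Pr\bigl(|D_n(x)-D_n(y)|>s\bigr).
\end{equation}
So $D_n$ is trace-determined if and only if $\|G\|=\|G^F\|$ almost surely. This equality is clear if $\pi\one_A=0$ for all $A\in S$.

Otherwise take a unit vector $f\in F$ with $\int_Af\,dP\ne0$ for some $A\in S$. The standard normal variable $\zeta=Gf$ is independent of the pair formed by $G^F$ and $(G\one_A-\zeta\int_Af\,dP)_{A\in S}$. With that pair fixed, $\|G\|\to\infty$ as $\zeta\to\infty$. Hence $\|G\|>\|G^F\|$ with positive probability.
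\end{proof}

\subsection{Projective tools}

Throughout this subsection $d\ge2$. We embed $\R^d$ in the unit sphere $\Sd\subset\R^{d+1}$ by $z\mapsto(1,z)/|(1,z)|$. Half-spaces become the hemispheres $A_u=\{z:u\cdot z>0\}$, $u\in\Sd$. A regular measure acquires a bounded density with respect to the surface measure $\sigma$. We write $u^\perp$ for the great sphere orthogonal to $u$.

The group $\SL$ of matrices of size $d+1$ with determinant $\pm1$ acts by $g(z)=gz/|gz|$. It permutes the hemispheres, so it preserves trace systems. Two of its elements that agree on an open set are equal. Its Lie algebra $\mathfrak g$ consists of the traceless matrices, and the flow $e^{tM}$ has the vector field
$$
V_M(z)=Mz-(z\cdot Mz)z.
$$
In the coordinates of $\R^d$ these are the fields \eqref{eq:field}.

We need the local fundamental theorem of projective geometry; see \cite{Shiffman}.

\begin{theorem}\label{thm:fundamental}
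A continuous injective map from an open ball of $\R^d$ to $\R^d$ that sends collinear points to collinear points is the restriction of a projective transformation.
\end{theorem}

Its infinitesimal counterpart is classical for smooth fields. We need it for continuous ones.

\begin{lemma}\label{lem:infinitesimal}
Let $v$ be a continuous tangent vector field on a connected open set $\Omega\subset\Sd$. Suppose that for every $u$ the function $u\cdot v$ agrees on $\Omega\cap u^\perp$ with a linear function. Then $v=V_M$ for some $M\in\mathfrak g$.
\end{lemma}

\begin{proof}
By connectedness it suffices to argue locally, say near $(1,0,\dots,0)$. Extend $v$ homogeneously of degree one. The hypothesis is unaffected by adding a scalar multiple of $z$ to $v(z)$. In the chart $z_0=1$ we therefore obtain a field $w=v-v_0z$ on a ball of $\R^d$ whose normal component along each hyperplane is affine. We must show that $w$ has the form \eqref{eq:field}. The hypothesis survives mollification and the fields \eqref{eq:field} form a finite-dimensional space, so we may assume that $w$ is smooth.

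For each vector $e$, the derivative $\partial_e^2w$ is orthogonal to every vector orthogonal to $e$. Thus $e_j\,\partial_e^2w^i=e_i\,\partial_e^2w^j$ as polynomials in $e$. It follows that $\partial_e^2w=2(\lambda\cdot e)e$ for a smooth vector function $\lambda$. For $j\ne l$ this gives
$$
\partial_j^2w^j=2\lambda_j,\qquad\partial_j\partial_lw^j=\lambda_l,\qquad\partial_l^2w^j=0.
$$
Differentiating, we get $\partial_l\lambda_l=0$ and $\partial_j\lambda_l=2\partial_l\lambda_j=4\partial_j\lambda_l$. So $\lambda$ is constant, and $w(z)-(\lambda\cdot z)z$ is affine.
\end{proof}

Now let $P$ be regular. For $\psi\in C^\infty(\Sd)$, let $V_M\psi$ be the derivative of $\psi$ along $V_M$, and put
$$
\ell_M(\psi)=\int V_M\psi\,dP.
$$
The field $V_M$ has the score $f$ if and only if $\ell_M(\psi)=\int f\psi\,dP$ for all such $\psi$. Indeed, cutting $\psi$ off at radius $r$ in $\R^d$ creates an extra term of size $O(r)P(|z|\ge r)=o(1)$. In particular, scores have mean zero.

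\begin{lemma}\label{lem:group}
Let $K=\{g\in\SL:g_*P=P\}$.
\begin{enumerate}
\item[(i)] The group $K$ is compact, and its Lie algebra is $\mathfrak k=\{M:\ell_M=0\}$.
\item[(ii)] If $V_M$ has the score $f$, then $(e^{tM})_*P=P+tfP+o(t)$ in total variation.
\item[(iii)] The space of scores is invariant under composition with elements of $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
The group $K$ is closed. If it were unbounded, there would be $g_j\in K$ with $g_j/\|g_j\|$ tending to a nonzero singular matrix. For almost every $z$, the points $g_j(z)$ would converge to a point in the range of that matrix. Then $P$ would be carried by a great sphere, which is impossible. Next,
$$
\frac{d}{dt}\int\psi\circ e^{tM}\,dP=\ell_M(\psi\circ e^{tM}).
$$
This identifies $\mathfrak k$. If $V_M$ has the score $f$, it also gives $(e^{tM})_*P-P=\int_0^t(e^{sM})_*(fP)\,ds$. The integrand is continuous in total variation because $fP$ has an integrable density, and (ii) follows. Finally, for $k\in K$ the function $f\circ k$ is the score of $V_{k^{-1}Mk}$.
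\end{proof}

\section{Proof of Theorem \ref{thm:general}}

We first show that the traces locate each sample point approximately, up to symmetry.

\begin{lemma}\label{lem:locate}
If $f\in L^2(P)$ is fixed by every symmetry, then $f(x_1)-\E[f(x_1)\mid\T_n]\to0$ in $L^2$.
\end{lemma}

\begin{proof}
Choose a function $\psi$ of finitely many indicators of members of $S$ with $\|f-\psi\|_2\le\varepsilon$. Realize the twin pairs for all $n$ on one probability space. By Theorem \ref{thm:relative} and the Borel--Cantelli lemma, almost surely, for every $m$, both empirical measures converge to $P$ uniformly over Boolean combinations of $m$ members of $S$. Fix such an outcome.

For $A\in S$ choose $\Psi_nA\in S$ whose trace on $y$ is the trace of $A$ on $x$. The set $\overline S$ is compact. So every subsequence has a further subsequence along which $\Psi_nA$ tends to a limit $\Psi A\in\overline S$ for all $A\in S$. For every Boolean expression $\beta$,
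$$
d_n^x\bigl(\beta(A_1,\dots,A_m)\bigr)=d_n^y\bigl(\beta(\Psi_nA_1,\dots,\Psi_nA_m)\bigr).
$$
In the limit, $P(\beta(A_1,\dots,A_m))=P(\beta(\Psi A_1,\dots,\Psi A_m))$. Hence $\Psi$ extends to a measure-preserving homomorphism of the measure algebra. It maps the compact space $\overline S$ isometrically into itself, and therefore onto itself. Since $S$ generates $\mathcal B$, the map $\Psi$ is a symmetry.

Along the same subsequence,
$$
\frac1n\sum_{i=1}^n\bigl(\psi(x_i)-\psi(y_i)\bigr)^2\to\|\Psi\psi-\psi\|_2^2\le4\varepsilon^2,
$$
where we used $\Psi f=f$. The left side is thus a bounded sequence whose upper limit is almost surely at most $4\varepsilon^2$. Exchangeability gives $\limsup\|f(x_1)-f(y_1)\|_2\le4\varepsilon$. Let $\varepsilon\to0$ and apply \eqref{eq:twin}.
\end{proof}

\emph{Part (a).} Let $U_n$ be the fraction of $k$-element subsamples whose trace system is isomorphic to $t$. It is a function of $\T_n$. By Hoeffding's projection theorem for $U$-statistics \cite{Hoeffding},
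$$
\sqrt n\,(U_n-\E U_n)-k\,G_nh_{k,t}\to0\quad\text{in }L^2.
$$
This proves (a) for $h_{k,t}$. The general case follows by linearity and the identity $\|G_nh\|_2=\|h\|_2$ on $L^2_0(P)$.

\medskip
\emph{Part (b).} For $f\in F$ we have $\E[G_nf\,\one\{\T_n\cong t\}]=\sqrt n\,\langle f,h_{n,t}\rangle=0$. All relabelings of $t$ contribute equally to this expectation. Therefore
\begin{equation}\label{eq:zero}
\E[G_nf\mid\T_n]=0\qquad\text{for every }n.
\end{equation}

Take a sample of size $2n$, and let $\xi_1,\xi_2$ be the values of $G_nf$ on its two halves. By \eqref{eq:zero}, $\E[\xi_1+\xi_2\mid\T_{2n}]=0$. The difference $\xi_1-\xi_2$, on the other hand, is almost a function of $\T_{2n}$. To see this, let $r_i=f(x_i)-\E[f(x_i)\mid\T_{2n}]$ and $Z_n=\E[\xi_1-\xi_2\mid\T_{2n}]$. The $r_i$ are exchangeable, so by Lemma \ref{lem:locate},
$$
\E(\xi_1-\xi_2-Z_n)^2=\frac1n\,\E\Bigl(\sum_{i\le n}r_i-\sum_{i>n}r_i\Bigr)^2=2(\E r_1^2-\E r_1r_2)\to0.
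$$

Let $W$ be a complex function of the trace system of the first half, with $|W|\le1$. It is also a function of $\T_{2n}$, so $\E[(\xi_1+\xi_2)We^{isZ_n}]=0$. By the Cauchy--Schwarz inequality,
$$
\E\bigl[(\xi_1+\xi_2)We^{is(\xi_1-\xi_2)}\bigr]\to0,
$$
uniformly in $W$ and in bounded $s$. Put $w_n(s)=\E[We^{is\xi_1}]$ and $\chi_n(s)=\E e^{-is\xi_2}$. The two halves are independent, so the displayed expectation equals $-i(w_n'\chi_n-w_n\chi_n')$.

The functions $\chi_n$ converge locally uniformly to $e^{-s^2\|f\|_2^2/2}$, which does not vanish. Hence $(w_n/\chi_n)'\to0$ locally uniformly, and $w_n(s)=\chi_n(s)\,\E W+o(1)$ uniformly in $W$. Taking the supremum over $W$ yields
$$
\E\Bigl|\E[e^{isG_nf}\mid\T_n]-e^{-s^2\|f\|_2^2/2}\Bigr|\to0,
$$
which proves (b).

\medskip
\emph{Part (c).} Let $h,h'\in H$ and $f,f'\in F$. Replace $G_n^xh$ and $G_n^yh'$ by their conditional expectations, using (a). Then condition on $\T_n$ and apply (b). We obtain
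$$
\E\,e^{iG_n^x(h+f)+iG_n^y(h'+f')}\to\exp\Bigl(-\tfrac12\bigl(\|h+h'\|_2^2+\|f\|_2^2+\|f'\|_2^2\bigr)\Bigr).
$$
The right side is the characteristic functional of $(G,G^F)$. Thus $(G_n^x,G_n^y)\Rightarrow(G,G^F)$ in $\ell^\infty(S)^2$, and \eqref{eq:hidden} follows. \qed

\section{Proof of Theorem \ref{thm:main}}

We work on the sphere. From now on $F$ is the space of scores. Constants may depend on $P$.

\subsection{Samples with the same traces}

Let $\mathcal C$ consist of the Boolean combinations of three spherical caps and their images under $\SL$. These sets are defined by boundedly many inequalities of degree at most two, so $\mathcal C$ has finite VC dimension. Call a sample \emph{good} if it satisfies \eqref{eq:relative}. The group $K$ preserves goodness, and good samples satisfy
\begin{equation}\label{eq:good}
d_n(A)+\delta\asymp P(A)+\delta,\qquad A\in\mathcal C.
\end{equation}

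\begin{proposition}\label{prop:rigid}
There are a constant $C$ and numbers $\varepsilon_n\to0$ with the following property. If $n$ is large and $x,y$ are good samples with the same trace system, then some $g\in\SL$ within distance $\varepsilon_n$ of $K$ satisfies
$$
\max_i|y_i-g(x_i)|\le C\delta.
$$
\end{proposition}

\begin{proof}
Fix a compact neighborhood $N$ of $K$, and let $\gamma\in N$ minimize
$$
\eta=\max_i|\gamma(y_i)-x_i|.
$$
We will take $g=\gamma^{-1}$. It suffices to show that every sequence of such pairs with $n\to\infty$ has a subsequence along which $\gamma$ converges to an element of $K$ and $\eta=O(\delta)$. We pass to subsequences freely.

\medskip
\emph{Step 1: Matching hemispheres.} Let
$$
U=\{u:0<P(A_u)<1\},\qquad U_\varepsilon=\{u:\varepsilon\le P(A_u)\le1-\varepsilon\}.
$$
Since $\Omega$ is connected, $u\in U$ if and only if $u^\perp$ meets $\Omega$. The set $U$ is open and contains $z^\perp$ for $z\in\Omega$. Because $d\ge2$, it meets $z^\perp$ for every $z\in\Sd$.

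With constants depending on $\varepsilon$,
\begin{equation}\label{eq:metric}
P(A_u\triangle A_w)\asymp|u-w|,\qquad u\in U_\varepsilon,\ w\in\Sd.
\end{equation}
The upper bound holds because the density is bounded. For the lower bound, compactness of $U_\varepsilon$ shows that $u^\perp$ passes through the center of a cap of fixed radius on which the density exceeds a fixed positive constant. The double wedge $A_u\triangle A_w$ covers a part of this cap of area at least $c|u-w|$.

Call $u'$ a \emph{partner} of $u$ if the trace of $A_{u'}$ on $y$ equals the trace of $A_u$ on $x$. Every vector has a partner and is a partner. Let $u',w'$ be partners of $u\in U_\varepsilon$ and $w\in\Sd$. By goodness, $u'\in U_{\varepsilon/2}$ for large $n$. Since $d_n^x(A_u\triangle A_w)=d_n^y(A_{u'}\triangle A_{w'})$, estimates \eqref{eq:good} and \eqref{eq:metric} give
\begin{equation}\label{eq:bilip}
|u'-w'|+\delta\asymp|u-w|+\delta.
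\end{equation}
We deduce that, for all $i$,
\begin{equation}\label{eq:incidence}
|u'\cdot y_i|+\delta\asymp|u\cdot x_i|+\delta.
\end{equation}
Indeed, there is $w$ with $|w-u|\le2|u\cdot x_i|+\delta$ and $x_i\in A_u\triangle A_w$. Then $y_i\in A_{u'}\triangle A_{w'}$, so $|u'\cdot y_i|\le|u'-w'|$. This and \eqref{eq:bilip} prove one half of \eqref{eq:incidence}. The other half follows by exchanging the samples.

\medskip
\emph{Step 2: The limit is projective.} Choose a partner $\Psi_nu$ for every $u$. By \eqref{eq:bilip} and a diagonal argument, we may assume that $\Psi_n$ converges on $U$ to a continuous injective map $\Psi$. We may also assume that the sets $\{(x_i,y_i):i\le n\}$ converge in the Hausdorff distance to a compact set $\Gamma$. By goodness, the first projection of $\Gamma$ contains $\Omega$. By \eqref{eq:incidence} and the definition of partners,
\begin{equation}\label{eq:signs}
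\operatorname{sign}(u\cdot z)=\operatorname{sign}(\Psi u\cdot z')\in\{-1,0,1\},\qquad u\in U,\ (z,z')\in\Gamma.
\end{equation}

Let $(z,z')\in\Gamma$ with $z\in\Omega$. Then $\Psi$ maps $z^\perp$ continuously and injectively into $(z')^\perp$. These are spheres of the same dimension, so the map is onto by the Borsuk--Ulam theorem. This determines $z'$ up to sign, and \eqref{eq:signs} determines the sign. Hence, over $\Omega$, the set $\Gamma$ is the graph of a continuous map $T$. By \eqref{eq:signs}, $T$ is injective.

Let $z_1,z_2,z_3\in\Omega$ lie on a great circle, with $z_1\ne\pm z_2$. Every unit vector orthogonal to $Tz_1$ and $Tz_2$ has the form $\Psi u$ with $u\in z_1^\perp$. By \eqref{eq:signs}, $u$ is orthogonal to $z_2$. So it is orthogonal to $z_3$, and $\Psi u$ is orthogonal to $Tz_3$. Thus $Tz_3$ lies in the span of $Tz_1$ and $Tz_2$. By Theorem \ref{thm:fundamental} and connectedness, $T$ is the restriction of some $k\in\SL$. Any weak limit of the empirical measures of the pairs $(x_i,y_i)$ is carried by $\Gamma$ and has both marginals equal to $P$. Therefore $k\in K$.

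For $u\in U$, apply \eqref{eq:signs} near a point of $\Omega\cap u^\perp$. It shows that $\Psi u$ is a positive multiple of $(k^{-1})^{\mathsf T}u$. Now let $(z,z')$ be any point of $\Gamma$. Then $u\cdot z$ and $u\cdot k^{-1}z'$ have the same sign for all $u\in U$. The open set $U$ meets $z^\perp$, so $z'=k(z)$. We conclude that $\max_i|k^{-1}(y_i)-x_i|\to0$. Hence $\eta\to0$. Every limit point of $\gamma k$ fixes $\Omega$ pointwise, so $\gamma\to k^{-1}$.

\medskip
\emph{Step 3: The rate.} Suppose, for a contradiction, that $\delta/\eta\to0$. Replace $y$ by $\gamma(y)$. Estimate \eqref{eq:incidence} survives with new constants because $\gamma$ stays in a compact set, and we will not use the goodness of $y$ again. Write
$$
y_i=x_i+\eta v_i,\qquad|v_i|\le1.
$$
We may assume that $\{(x_i,v_i):i\le n\}$ converges in the Hausdorff distance to a compact set $\Lambda$. Every $(z,v)\in\Lambda$ satisfies $v\cdot z=0$.

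Let $u_n\to u\in U$, let $u_n'$ be a partner of $u_n$, and put $a_n=(u_n'-u_n)/\eta$. If $x_i\in A_{u_n}\triangle A_{u_n'}$, then exactly one of $x_i,y_i$ belongs to $A_{u_n'}$, so $|u_n'\cdot x_i|\le\eta$. This slab has probability $O(\eta)$. By \eqref{eq:good} for $x$ and \eqref{eq:metric}, $\limsup|a_n|\le C(u)$, where $C(u)$ does not depend on the sequence $u_n$. Moreover,
$$
u_n'\cdot y_i=u_n\cdot x_i+\eta\,(a_n\cdot x_i+u_n\cdot v_i)+O(\eta^2).
$$
So \eqref{eq:incidence} shows that, for any indices $i=i(n)$,
\begin{equation}\label{eq:linear}
u_n\cdot x_i=o(\eta)\quad\Longrightarrow\quad a_n\cdot x_i+u_n\cdot v_i\to0.
\end{equation}
We use this in three ways.

First, let $z\in\Omega$, $(z,v)\in\Lambda$ and $u\in z^\perp$. Since $d\ge2$, there are $(z_1,v^{(1)})\in\Lambda$ with $z_1\in u^\perp\setminus\{z\}$ arbitrarily close to $z$. Approximate these two points of $\Lambda$ by $(x_i,v_i)$ and $(x_j,v_j)$, and choose $u_n\to u$ orthogonal to $x_i$ and $x_j$. Then \eqref{eq:linear} gives
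$$
|u\cdot(v-v^{(1)})|\le C(u)\,|z-z_1|.
$$
The same bound holds for any other $(z,\tilde v)\in\Lambda$. Letting $z_1\to z$, we get $u\cdot v=u\cdot\tilde v$ for all $u\in z^\perp$, so $v=\tilde v$. Thus, over $\Omega$, the set $\Lambda$ is the graph of a continuous tangent field $v(\cdot)$.

Second, let $u_n\to u\in U$ be arbitrary and let $a$ be a limit point of $a_n$. We claim that
\begin{equation}\label{eq:normal}
a\cdot z+u\cdot v(z)=0,\qquad z\in\Omega\cap u^\perp.
\end{equation}
Fix a small cap around $z$. Its intersection with the slab $\{z_1:|u_n\cdot z_1|\le\sqrt{\eta\delta}\}$ has probability at least $c\sqrt{\eta\delta}$, which is much larger than $\delta$. So it contains a sample point, to which \eqref{eq:linear} applies. Passing to the limit and then shrinking the cap proves \eqref{eq:normal}. By Lemma \ref{lem:infinitesimal}, $v(\cdot)=V_M$ on $\Omega$ for some $M\in\mathfrak g$.

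Third, let $(z,v)$ be any point of $\Lambda$, approximated by $(x_i,v_i)$. Let $u\in U\cap z^\perp$, choose $u_n\to u$ orthogonal to $x_i$, and let $a$ be a limit point of $a_n$. By \eqref{eq:linear}, $a\cdot z+u\cdot v=0$. By \eqref{eq:normal}, the linear function $z_1\mapsto a\cdot z_1+u\cdot Mz_1$ vanishes on an open subset of $u^\perp$, and hence at $z$. So $u\cdot(v-V_M(z))=0$ for all $u$ in a nonempty open subset of $z^\perp$. Therefore $v=V_M(z)$.

It follows that $\max_i|v_i-V_M(x_i)|\to0$, and so
$$
\max_i|e^{-\eta M}(y_i)-x_i|=o(\eta).
$$
Since $e^{-\eta M}\gamma\in N$ for large $n$, this contradicts the minimality of $\eta$.
\end{proof}

\subsection{The part that the traces determine}\label{sec:visible}

For a bounded Lipschitz function $\phi:\R\to\R$ define
$$
Y_\phi(x)=\E'\,\phi\Bigl(\sup_{A\in S}\bigl|G_n^x(\one_A-\pi\one_A)+G'(\pi\one_A)\bigr|\Bigr),
$$
where $\E'$ integrates over $G'$ only. The group $K$ permutes $S$ and, by Lemma \ref{lem:group}(iii), commutes with $\pi$. So $Y_\phi$ is $K$-invariant. We show that twins satisfy
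\begin{equation}\label{eq:visible}
Y_\phi(x)-Y_\phi(y)\to0\quad\text{in probability}.
\end{equation}

Since $K$ is compact, $\mathfrak k$ has a complement $\mathfrak m$ in $\mathfrak g$ that is invariant under conjugation by $K$. With probability tending to one both samples are good. On that event, choose $g$ in Proposition \ref{prop:rigid} measurably and write $g=ke^M$, with $k\in K$ and $M\in\mathfrak m$ small. Off the event put $k=I$ and $M=0$.

Let $\kappa$ be Haar distributed on $K$ and independent of $(x,y)$. Then $\kappa k^{-1}$ has the same two properties. Hence each of
$$
\tilde x=\kappa(x),\qquad\tilde y=\kappa k^{-1}(y)
$$
has the law $P^{\otimes n}$. The matrices $M_n=\kappa M\kappa^{-1}\in\mathfrak m$ tend to zero, and with probability tending to one,
\begin{equation}\label{eq:aligned}
\max_i|\tilde y_i-e^{M_n}(\tilde x_i)|\le C\delta.
\end{equation}

Let $\psi$ be smooth. Taylor's formula, the law of large numbers and $\sqrt n\,\delta\to0$ give
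\begin{equation}\label{eq:taylor}
G_n^{\tilde y}\psi-G_n^{\tilde x}\psi=\sqrt n\,\ell_{M_n}(\psi)+o_P\bigl(1+\sqrt n\,|M_n|\bigr).
\end{equation}
The left side is bounded in probability. The map $M\mapsto\ell_M$ is injective on $\mathfrak m$, so there are finitely many smooth $\psi_j$ with $|M|\le\max_j|\ell_M(\psi_j)|$ on $\mathfrak m$. Therefore $\sqrt n\,M_n$ is bounded in probability.

Give $\mathfrak g$ an inner product, and represent $M\mapsto\ell_M(\psi)$ by a vector $\ell(\psi)\in\mathfrak g$. A pair $(-f,M)\in L^2(P)\oplus\mathfrak g$ is orthogonal to all the pairs $(\psi,\ell(\psi))$ exactly when $f$ is the score of $V_M$. Consequently, if $h\perp F$, then $(h,0)$ lies in the closure of these pairs. In other words, there are smooth $\psi$ for which both $\|\psi-h\|_2$ and $|\ell(\psi)|$ are arbitrarily small. Inserting them in \eqref{eq:taylor}, we obtain
$$
G_n^{\tilde y}h-G_n^{\tilde x}h\to0\quad\text{in probability},\qquad h\perp F.
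$$
For $h=\one_A-\pi\one_A$, asymptotic tightness makes this convergence uniform in $A\in S$. Thus $Y_\phi(\tilde x)-Y_\phi(\tilde y)\to0$ in probability, and $K$-invariance gives \eqref{eq:visible}.

\subsection{The part that the traces conceal}

Let $f$ be the score of $V_M$. Let $W_n$ be complex functions of the trace system with $|W_n|\le1$, and let $\Phi=e^{iG_n\psi}$ with $\psi$ smooth. Since the flow preserves trace systems,
$$
\E\bigl[W_n(x)\,\Phi(e^{tM}(x))\bigr]=\int W_n\Phi\;d\bigl((e^{tM})_*P\bigr)^{\otimes n}.
$$
Differentiate at $t=0$, using Lemma \ref{lem:group}(ii) on the right, and divide by $\sqrt n$. This gives
$$
\E[W_n\Phi\,G_nf]=i\,\E\Bigl[W_n\Phi\,\frac1n\sum_{j=1}^nV_M\psi(x_j)\Bigr]=i\langle f,\psi\rangle\,\E[W_n\Phi]+o(1).
$$
By approximation, the relation between the first and last expressions holds for every $\psi\in L^2(P)$.

Take $\psi=h+sf$ with $h\perp F$. The function $w_n(s)=\E[W_ne^{iG_n(h+sf)}]$ then satisfies $w_n'(s)=-s\|f\|_2^2\,w_n(s)+o(1)$, and the error is bounded on $[0,1]$. Integrating, we find
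$$
\E\bigl[W_ne^{iG_n(h+f)}\bigr]=e^{-\|f\|_2^2/2}\,\E\bigl[W_ne^{iG_nh}\bigr]+o(1).
$$

Now let $W_n$ be real, and apply this identity with $e^{i\tau W_n}$, $\tau\in\R$, in place of $W_n$. It shows that in every subsequential weak limit, the finite-dimensional process $(G_nf)_{f\in F}$ is independent of the pair formed by $W_n$ and $(G_n(\one_A-\pi\one_A))_{A\in S}$. Therefore
$$
\E\bigl[W_n\bigl(\phi(\sqrt n\,D_n)-Y_\phi\bigr)\bigr]\to0.
$$
Choosing for $W_n$ the sign of $\E[\phi(\sqrt n\,D_n)-Y_\phi\mid\T_n]$, we see that this conditional expectation tends to zero in $L^1$. By \eqref{eq:visible} and \eqref{eq:twin}, we also have $Y_\phi-\E[Y_\phi\mid\T_n]\to0$ in $L^2$. Hence
\begin{equation}\label{eq:conditional}
\E\bigl[\phi(\sqrt n\,D_n)\mid\T_n\bigr]-Y_\phi(x)\to0\quad\text{in }L^1.
\end{equation}

For bounded Lipschitz $\phi_1,\phi_2$, conditional independence, \eqref{eq:conditional} and Theorem \ref{thm:dudley} give
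\begin{align*}
\E\bigl[\phi_1(\sqrt n\,D_n(x))\,\phi_2(\sqrt n\,D_n(y))\bigr]
&=\E\bigl[Y_{\phi_1}(x)Y_{\phi_2}(x)\bigr]+o(1)\\
&\to\E\bigl[\phi_1(\|G\|)\,\phi_2(\|G^F\|)\bigr].
\end{align*}
So $F$ is a hidden space, and $\dim F\le\dim\mathfrak g=d(d+2)$. By the Cram\'er--Wold theorem, a signed measure $fP$ on $\R^d$ that vanishes on all half-spaces is zero. Lemma \ref{lem:criterion} now gives the last assertion of the theorem. \qed

\section{Proof of Theorem \ref{thm:convex}}

Put $\omega(M)=\sigma(e^M(Q)\triangle Q)$. The triangle inequality and the boundedness of Jacobians give
\begin{equation}\label{eq:omega}
\omega(mM)\le Cm\,\omega(M),\qquad m\in\mathbb N,\ m|M|\le1.
\end{equation}

Suppose that $V_M$ has a score. Lemma \ref{lem:group}(ii), used for both signs of $t$, gives $\omega(tM)=o(t)$. For small $t$, \eqref{eq:omega} then yields $\omega(tM)\le Cm\,\omega(tM/m)\to0$ as $m\to\infty$. So the flow preserves $Q$. Conversely, if the flow preserves $Q$, a change of variables in $\R^d$ shows that $V_M$ has the score
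$$
-\operatorname{div}V_M=-\operatorname{tr}R-(d+1)\,\lambda\cdot z,
$$
in the notation of \eqref{eq:field}. A score has mean zero. So this one vanishes exactly when $\lambda=0$, that is, when the flow is affine. Theorem \ref{thm:main} now gives the second alternative.

In the first alternative, the closed group of all $g\in\SL$ preserving $Q$ has the Lie algebra $\mathfrak k$. Hence there is $r\in(0,1)$ such that $\omega(M)>0$ for $M\in\mathfrak m$ with $0<|M|\le r$. By continuity, $\omega$ is bounded away from zero on the part where $r/2\le|M|\le r$. Then \eqref{eq:omega} gives
$$
\omega(M)\ge c|M|,\qquad M\in\mathfrak m,\ |M|\le r.
$$

We return to \eqref{eq:aligned}. After increasing $C$, we may round $M_n$ to a lattice in $\mathfrak m$ of mesh $1/n$. Let $Q^+$ be the $C'\delta$-neighborhood of $Q$, with $C'$ large; then $\sigma(Q^+\setminus Q)=O(\delta)$. If \eqref{eq:aligned} holds with $M_n=M$, then all the $\tilde x_i$ lie in $e^{-M}(Q^+)$ and all the $\tilde y_i$ lie in $e^M(Q^+)$.

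For a fixed $M$ with $C_1\delta\le|M|\le r$, one of these two sets has probability at most $1-(c'C_1-C'')\delta$. The event just described therefore has probability at most $e^{-(c'C_1-C'')n\delta}$. There are $O(n^{\dim\mathfrak m})$ lattice points to consider, and $n\delta\ge\log n$. So for large $C_1$ we have $|M_n|\le C_1\delta$ with probability tending to one.

When this bound and \eqref{eq:aligned} hold, $\max_i|\tilde y_i-\tilde x_i|=O(\delta)$. A hemisphere can then separate $\tilde x_i$ from $\tilde y_i$ only if $\tilde x_i$ lies within $O(\delta)$ of its boundary. By \eqref{eq:good},
$$
\sup_{A\in S}\bigl|d_n^{\tilde x}(A)-d_n^{\tilde y}(A)\bigr|=O(\delta)
$$
with probability tending to one. Since $D_n$ is $K$-invariant, the same bound holds for $|D_n(x)-D_n(y)|$. Inequality \eqref{eq:median} finishes the proof. \qed

\section{Comparison with earlier results}

The closest statistical precedent for Theorem \ref{thm:general} is the theory of ranks. Hallin and Werker \cite{HW} showed, for semiparametric models with a suitable invariance structure, that conditioning a score on the maximal invariant acts asymptotically as an orthogonal projection. Hoff, Niu and Wellner \cite{HNW} computed the information in the ranks for Gaussian copula models. Theorem \ref{thm:general} requires no transformation group, parametric model or smoothness. It builds the projection from the family itself and describes the whole conditional law.

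The use of the regression of $\xi_1+\xi_2$ on $\xi_1-\xi_2$ is modeled on the characterization of the normal law by Kagan, Linnik and Rao \cite{KLR}. Lemma \ref{lem:locate} is in the spirit of the uniqueness theorems for graph limits \cite{Lovasz}.

The closest geometric precedent for Theorem \ref{thm:main} is Theorem \ref{thm:goaoc}, and Step 2 of Proposition \ref{prop:rigid} is a variant of it. Goaoc and Padrol \cite{GP} obtain approximate rigidity of a given configuration by adding suitably constructed points. Neither result provides a rate for random samples, whereas our question requires an error $o(n^{-1/2})$. Proposition \ref{prop:rigid} asks more of the measure than Theorem \ref{thm:goaoc} does, and gives the error $O(n^{-1}\log n)$ in every dimension $d\ge2$. This is far below the typical distance $n^{-1/d}$ between neighboring sample points.

\section{Examples}\label{sec:examples}

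\subsection{Intervals in $\R$}

Let $P$ be atomless, and let $S$ consist of the intervals or of the left half-lines. Then $\T_n$ is a function of the ranks and $D_n$ is a function of the order statistics, so the two are independent. Accordingly $H=\{0\}$, and all of $L^2_0(P)$ is hidden. The hypothesis $d\ge2$ in Theorem \ref{thm:main} is therefore necessary.

\subsection{Half-spaces in $\R^d$}

\emph{The cube.} If the flow of \eqref{eq:field} preserves $[-1,1]^d$, then its $j$th component vanishes for $z_j=\pm1$ and so equals $c_j(z_j^2-1)$. Thus $\lambda\cdot z=c_jz_j$ for every $j$, which forces $\lambda=0$. The traces determine $D_n$ up to $O(n^{-1}\log n)$. The same holds for every convex polygon with at least four vertices, since the flow must fix them.

\emph{The ball and the simplex.} The fields $b-(b\cdot z)z$ preserve the unit ball. The fields with components $z_j(b_j-b\cdot z)$ preserve the simplex $\{z_j\ge0,\ \sum_jz_j\le1\}$. In both cases $\lambda=-b$ is arbitrary. So $F$ is the space of all centered affine functions, and $D_n$ is not trace-determined.

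\emph{The standard normal law.} Every projective field has the score $z\cdot V-\operatorname{div}V$. Hence $F$ is spanned by the functions $z_j$, $z_jz_l-\delta_{jl}$ and $z_j|z|^2$, and its dimension is $d(d+5)/2$.

\section{Discussion and open problems}

Theorem \ref{thm:general}(c) leaves open whether every VC family with symmetries has a hidden space. The formula for it would have to change. For the two singletons of a two-point space with equal masses, $H=\{0\}$, although $D_n$ is exactly a function of $\T_n$.

We do not expect the rate in Proposition \ref{prop:rigid} to be optimal. For uniform points in a square, Devillers, Duchon, Glisse and Goaoc \cite{DDGG} showed that about $2\log_2n$ bits per coordinate are needed on average to compute the order type. This suggests that the true rate is $n^{-d}$, up to logarithms. We also do not know whether the logarithm in Theorem \ref{thm:convex} is necessary, or what the hidden space is for Euclidean balls and other semialgebraic families.

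\end{document}
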